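\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{Def}{Definition}[section]
\newtheorem{Assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title[A Stackelberg reinsurance game with commitment]{A Stackelberg reinsurance game with commitment under the $\alpha$-maxmin mean-variance criterion: a finite-horizon money pump}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Stackelberg reinsurance game of Guan, Liang and Song when the reinsurer commits to a premium rule. The loading may depend on past claims but not on past purchases, and there is no cap common to all rules. The insurer chooses its per-loss retention and its extreme priors time-consistently, and may decline cover at any moment. Claims are compound Poisson with sufficiently light Gaussian tails, and there is no interest or investment. Suppose that both agents have $\alpha$-maxmin mean-variance preferences with positive risk aversion and positive levels of ambiguity, and that some constant loading generates trade. We prove that the reinsurer's value is finite below a critical horizon and infinite above it. This holds for all ambiguity attitudes in $[1/2,1]$, and also for bounded claims. When the variance term is removed, claims are unbounded and the reinsurer is risk neutral, we find the long-run profit in closed form. It is governed by the effective level of ambiguity $\beta/(2\alpha-1)$ and strictly decreases in the insurer's ambiguity aversion $\alpha$, whereas the profit from constant loadings is nondecreasing in $\alpha$. When ambiguity is removed instead, a risk-neutral reinsurer gains nothing by conditioning on claims.
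\end{abstract}
\maketitle

\section{Introduction}
The price that a monopolistic reinsurer can obtain has been studied at least since Chan and Gerber (1985). Chen and Shen (2018) put the question in continuous time as a Stackelberg game, in which the reinsurer announces a loading and the insurer selects its retention. Mean-variance versions are solved in Chen and Shen (2019) and Li and Young (2022). Versions with model uncertainty appear in Gu et al.\ (2020), Yuan et al.\ (2022) and Kroell et al.\ (2023).

Guan, Liang and Song (2022) give both agents the $\alpha$-maxmin mean-variance criterion of Li et al.\ (2016). This criterion separates the level of ambiguity $\beta$, the ambiguity attitude $\alpha$ and the risk aversion $\gamma$. They obtain a deterministic premium and an excess-of-loss contract. In their numerical examples the three parameters act alike, and a more averse insurer pays a higher loading.

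In their game the reinsurer moves first and may choose an adapted premium process. Their solution concept, however, lets the reinsurer revise its choice at every instant. It therefore does not tell us what the first move is worth when it is binding, as in a multi-year treaty with experience rating. The difference is that between feedback and global Stackelberg solutions, see Bensoussan et al.\ (2015). Under a binding rule, a claim changes future prices. This changes the insurer's worst-case and best-case claim intensities today, and hence its demand. The insurer's problem no longer separates over time.

Hern\'andez et al.\ (2024) reduce diffusion Stackelberg games with path-dependent strategies to stochastic target problems, and Hern\'andez and Possama\"{\i} (2024) study contracts with a sophisticated time-inconsistent agent. As they do, we treat continuation values as state variables. We steer these values by the self-generation method of Abreu et al.\ (1990), in the direction-by-direction form of Fudenberg and Levine (1994) and Fudenberg et al.\ (1994). It is also known that a seller can profit from the dynamic behaviour of ambiguity averse buyers: Bose and Daripa (2009) extract almost all the surplus with a modified Dutch auction. Our model has no private information, and the amount extracted can exceed the buyer's reservation price. We know of no published result on the value of commitment in the $\alpha$-maxmin reinsurance game.

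We work with the insurance part of the model of Guan et al.\ (2022), with compound Poisson claims satisfying a Gaussian tail bound and with zero interest. Our contributions are as follows. (1) We characterize the insurer's time-consistent responses to every bounded claims-dependent premium rule. (2) If the levels of ambiguity and the risk aversions are positive and trade is possible, we prove that the reinsurer's value is infinite beyond a finite, positive horizon (Theorem \ref{main}). The game with commitment then has no solution. The insurer foresees its own behaviour and is never obliged to buy, and its response to each rule we construct is unique. (3) For $\gamma=0$, unbounded claims and a risk-neutral reinsurer, we compute the long-run profit exactly (Theorem \ref{longrun}). The less ambiguity averse the insurer is, the more it pays. (4) For an insurer without ambiguity, we show that a risk-neutral reinsurer can do no better than with constant loadings (Proposition \ref{noamb}). Under commitment, therefore, $\alpha$, $\beta$ and $\gamma$ have very different effects.

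Section 2 describes the market and Section 3 the game. Section 4 defines equilibrium responses and states the verification theorem. Section 5 contains the main results, Section 6 examines the effect of the ambiguity attitude, and Section 7 concludes. The proofs are in the Appendices.

\section{Financial Model}
\subsection{Insurance market}
There is an ambiguity averse insurer (AAI) and an ambiguity averse reinsurer (AAR). Under the reference probability $\mathbb{P}$, the claims form a Poisson random measure $N(\dif t,\dif z)$ with compensator $\nu(\dif z)\dif t$. Here $\nu$ is a finite nonzero measure on $(0,\infty)$, and
\[
\int e^{\kappa z^2}\nu(\dif z)<\infty\quad\text{for some }\kappa>0.
\]
The filtration is generated by $N$, and the horizon is $T$. The AAI's own loading is $\theta\ge0$.

A \emph{premium rule} is a bounded predictable process $\eta$ with $\eta_t>\theta$. The bound may depend on the rule. A \emph{retention} is a predictable function $a_t(z)\in[0,z]$. The reinsurance premium rate is $p_t=(1+\eta_t)\int(z-a_t(z))\nu(\dif z)$. The cumulative outlays of the two agents start from zero and satisfy
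\begin{equation}
\dif Y_I=p_t\,\dif t+\int a_t(z)N(\dif t,\dif z),\qquad
\dif Y_R=-p_t\,\dif t+\int (z-a_t(z))N(\dif t,\dif z).
\end{equation}
Up to constants, the terminal wealths are $-Y_I(T)$ and $-Y_R(T)$. Since $\eta$ is a function of the claims alone, the AAR cannot punish a refusal to buy.

\subsection{Ambiguity attitudes}
Fix $\kappa_0\in(0,\kappa)$. A \emph{prior} is a predictable function $m_t(z)>0$ such that $m_t(z)e^{-\kappa_0z^2}$ is bounded. It corresponds to $1-\phi_Z$ in Guan et al.\ (2022). We let it depend on past claims because these now determine future prices.

We use two standard facts on marked point processes (Jacod, 1975). Each prior defines a probability $\mathbb{Q}^m\sim\mathbb{P}$ under which $N$ has compensator $m_t(z)\nu(\dif z)\dif t$. Every $\mathbb{Q}^m$-martingale is a constant plus an integral against the compensated measure. The entropy rate of $m$ is
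\[
h(m)=\int(m\ln m-m+1)\,\dif\nu .
\]

\section{$\alpha$-Robust Stackelberg Game with Commitment}
Each agent combines a pessimistic and an optimistic view. We number the views of the AAI by $k=1,2$ and those of the AAR by $k=3,4$, and set
\[
\begin{array}{c|cccc}
k&1&2&3&4\\\hline
b_k&\beta&-\beta&\beta_R&-\beta_R\\
\gamma_k&\gamma&\gamma&\gamma_R&\gamma_R\\
Y_k&Y_I&Y_I&Y_R&Y_R\\
s_k&1&1&-1&-1\\
\ell_k&a&a&z-a&z-a
\end{array}
\]
The levels of ambiguity are $\beta,\beta_R>0$ and the risk aversions are $\gamma,\gamma_R\ge0$. Given a prior $m_k$, the expected outlay and the cost in view $k$ are
\begin{equation}\label{CG}
\begin{split}
G_k(t)&=\E^{m_k}_t[Y_k(T)-Y_k(t)],\\
C_k(t)&=G_k(t)+\frac{\gamma_k}{2}\Var^{m_k}_t[Y_k(T)]-\frac1{b_k}\E^{m_k}_t\int_t^Th(m_{k,s})\,\dif s .
\end{split}
\end{equation}
Let $\alpha,\alpha_R\in[1/2,1]$, $\hat\alpha=1-\alpha$ and $\hat\alpha_R=1-\alpha_R$. The AAI minimizes $\alpha C_1+\hat\alpha C_2$. The pessimistic priors make their costs large, and the optimistic priors make theirs small. This is the $\alpha$-maxmin mean-variance criterion written in terms of costs. The order of play is:
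\begin{enumerate}
\item At time $0$, the AAR commits to a premium rule.
\item The AAI plays an equilibrium response (Definition \ref{def}). It may choose $a_t(z)=z$ at any time, but it cannot bind its later choices.
\item The AAR receives $J_R=-\alpha_RC_3(0)-\hat\alpha_RC_4(0)$, computed with consistent priors (Definition \ref{def}).
\end{enumerate}
The \emph{value} $V(T)$ is the supremum of $J_R$ over rules, responses and consistent priors. For a risk-neutral reinsurer, the value $V_0(T)$ is the supremum of $\E[-Y_R(T)]$ over rules and responses.

\section{Equilibrium Strategy and Verification Theorem}
The following condition is in force throughout. It holds for bounded claims with a suitable $\kappa_0$.
\begin{Assumption}\label{ass}
$\max\{\beta\gamma,\beta_R\gamma_R\}<2\kappa_0$.
\end{Assumption}

The choices of retention and of priors are both time-inconsistent. We test both by deviations on short intervals, following Bj\"ork et al.\ (2017) and Pun (2018). This leads to the pointwise choice of priors that appears in the extended HJB equations of Li et al.\ (2016) and Guan et al.\ (2022).

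Let $\tilde a(z)$ and $\tilde m(z)$ be a retention and a prior that depend on $z$ only. Let $C_k^\epsilon(t)$ be the cost (\ref{CG}) when $(a,m_k)$ is replaced by $(\tilde a,\tilde m)$ on $(t,t+\epsilon]$, and put
\[
D_k(t;\tilde a,\tilde m)=\lim_{\epsilon\downarrow0}\frac{C_k^\epsilon(t)-C_k(t)}{\epsilon}.
\]
Appendix A shows that, for a.e.\ $(t,\omega)$, this limit exists for all $(\tilde a,\tilde m)$.

\begin{Def}\label{def}
The prior $m_k$ is \emph{consistent} if, for a.e.\ $(t,\omega)$, we have $b_kD_k(t;a_t,\tilde m)\le0$ for all $\tilde m$. The triple $(a,m_1,m_2)$ is an \emph{equilibrium response} if $m_1,m_2$ are consistent and, for a.e.\ $(t,\omega)$ and all $\tilde a$,
\[
\alpha\sup_{\tilde m}D_1(t;\tilde a,\tilde m)+\hat\alpha\inf_{\tilde m}D_2(t;\tilde a,\tilde m)\ge0 .
\]
\end{Def}

We call $x=(C_k,G_k)_k$ the \emph{state}, and write $\Delta=(c_k,g_k)_k$ for its jump at a claim of size $z$. Define
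\begin{equation}\label{m}
q_k=\ell_k+c_k+\frac{\gamma_k}2(\ell_k+g_k)^2,\qquad m_k=e^{b_kq_k}.
\end{equation}
Let $F(z;\eta,a,\Delta)$ be the vector with components
\begin{equation}\label{F}
F_k^C=s_k(1+\eta)(z-a)+\frac{m_k-1}{b_k},\qquad
F_k^G=s_k(1+\eta)(z-a)+m_k(\ell_k+g_k).
\end{equation}
Finally, let $f(\eta,a,\Delta)=\int F(z;\eta,a(z),\Delta(z))\nu(\dif z)$, and let $\psi(a)=\alpha F_1^C+\hat\alpha F_2^C$ for fixed $(z,\eta,\Delta)$.

\begin{theorem}[Verification theorem]\label{ver}
Fix a premium rule $\eta$. Then $(a,m_1,m_2)$ is an equilibrium response if and only if there are a bounded adapted $x=(C_k,G_k)_{k\le2}$ and a bounded predictable $\Delta$ such that
\begin{equation}\label{sys}
\begin{cases}
\dif x=-f(\eta_t,a_t,\Delta_t)\,\dif t+\int\Delta_t(z)N(\dif t,\dif z),\qquad x(T)=0,\\
a_t(z)\text{ minimizes $\psi$ over }[0,z]\text{ a.e.},
\end{cases}
\end{equation}
and the priors are given by Eq.~(\ref{m}). In this case $x$ is given by Eq.~(\ref{CG}). With $k\le4$, the same system characterizes equilibrium responses together with consistent priors of the AAR.
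\end{theorem}
\begin{proof}See Appendix A.\end{proof}

We will often use the derivative
\begin{equation}\label{dpsi}
\psi'(a)=-(1+\eta)+\alpha m_1[1+\gamma(a+g_1)]+\hat\alpha m_2[1+\gamma(a+g_2)].
\end{equation}
When $\Delta=0$, it equals $\chi(a)-(1+\eta)$, where
\[
\chi(a)=(1+\gamma a)\big[\alpha e^{\beta(a+\gamma a^2/2)}+\hat\alpha e^{-\beta(a+\gamma a^2/2)}\big].
\]
We have $\chi(0)=1$ and $\chi'>0$ on $(0,\infty)$. The minimizer is therefore $z\wedge d(\eta)$, where $\chi(d(\eta))=1+\eta$. This is the excess-of-loss response found by Guan et al.\ (2022). We write
\[
f^0(\eta)=f(\eta,z\wedge d(\eta),0),\qquad \Pi(d)=\int(z-d)^+\nu(\dif z).
\]

\section{The Value of the Stackelberg Game}
\subsection{The AAI with ambiguity and risk aversion}
The condition $\Pi(d(\theta))>0$ below says that some admissible constant loading generates trade. It is automatic if $\theta=0$ or if claims are unbounded.

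\begin{theorem}\label{main}
Let $\alpha,\alpha_R\in[1/2,1]$, $\beta,\beta_R,\gamma,\gamma_R>0$ and $\Pi(d(\theta))>0$.
\begin{enumerate}
\item There is $T_1<\infty$ with the following property. For all $T\ge T_1$ and $M>0$, some premium rule has a unique equilibrium response, has unique consistent priors of the AAR, and gives
\[
J_R\ge M\quad\text{and}\quad\E[-Y_R(T)]\ge M .
\]
\item There is $T^*\in(0,T_1]$ such that $V(T)<\infty$ for $T<T^*$ and $V(T)=\infty$ for $T>T^*$. The same holds for $V_0$, with a possibly different critical horizon.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix C.\end{proof}

An insurer that never buys has expected outlay $T\int z\,\dif\nu$. In equilibrium, its expected outlay over the same horizon can be arbitrarily large. Informally, the reason is the square in Eq.~(\ref{m}). A large change in expected future premiums after a claim raises the worst-case intensity, even if the change is favourable. Such changes create continuations with a very high pessimistic cost. If a claim would lead to one of these continuations, the AAI regards a claim as imminent and accepts a very high loading. This widens the range of expected premiums, and the loop can be repeated faster each time.

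\subsection{The AAI with ambiguity only}
Let $\gamma=0$. Denote the exponential premium rate of the claims by
\[
\cE(b)=\frac1b\int(e^{bz}-1)\nu(\dif z),\qquad\cE(0)=\int z\,\nu(\dif z),\qquad \cE(\infty)=\infty .
\]
The function $\cE$ is strictly increasing. Put $\beta^*=\beta/(2\alpha-1)\in[\beta,\infty]$.

\begin{theorem}\label{longrun}
Let $\gamma=0$, $\beta>0$ and $\alpha\in[1/2,1]$, and define
\begin{equation}\label{Vbar}
\bar V(\alpha)=\frac{\cE(\beta^*)-\hat\alpha\,\cE(-\beta)}{\alpha}-\cE(0).
\end{equation}
\begin{enumerate}
\item For every $T$, we have $V_0(T)\le T\bar V(\alpha)$. Every equilibrium response satisfies $\alpha C_1(0)+\hat\alpha C_2(0)\le T\cE(\beta^*)$.
\item If $\nu$ has unbounded support, both bounds are asymptotically sharp. In particular,
\[
\lim_{T\to\infty}\frac{V_0(T)}T=\bar V(\alpha).
\]
Rules with a unique equilibrium response suffice.
\end{enumerate}
\end{theorem}
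\begin{proof}See Appendix D.\end{proof}

For $\gamma=0$ we have $C_k(0)=b_k^{-1}\ln\E e^{b_kY_I(T)}$, $k=1,2$. The consistent priors are thus the exact worst and best priors over the whole horizon.

\subsection{The AAI with risk aversion only}
An insurer without ambiguity has the single prior $m\equiv1$, and Definition \ref{def} is read with this prior only.

\begin{proposition}\label{noamb}
For an insurer without ambiguity and with $\gamma>0$, we have $V_0(T)=T\sup_{\eta>\theta}\eta\,\Pi(\eta/\gamma)$ for all $T$. This is the supremum over constant loadings.
\end{proposition}
\begin{proof}See Appendix E.\end{proof}

For $\alpha>1/2$, a risk-neutral reinsurer thus needs both ambiguity and the variance term to obtain unbounded profit in finite time.

\section{Sensitivity Analysis}
We examine the effect of $\alpha$ in the setting of Theorem \ref{longrun}(2). A constant loading earns $\eta\Pi(d(\eta))$ per unit time. Since $\chi$ increases with $\alpha$, the deductible decreases, so this profit is nondecreasing in $\alpha$. Since $\eta(z-d)^+\le\int_0^z(\chi(a)-1)\dif a$, the profit is at most
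\[
W(\alpha)=\alpha\cE(\beta)+\hat\alpha\cE(-\beta)-\cE(0).
\]
This is the largest margin per unit time that the AAI would pay for full cover in a single take-it-or-leave-it offer.

Commitment reverses the dependence on $\alpha$. Indeed,
\[
\bar V(\alpha)=\cE(-\beta)-\cE(0)+\frac{\cE(\beta^*)-\cE(-\beta)}\alpha
\]
is strictly decreasing. Moreover $\bar V(1)=W(1)$, and $\bar V(\alpha)>W(\alpha)$ for $\alpha<1$. For the Rayleigh measure $\nu(\dif z)=2ze^{-z^2}\dif z$ we have $\cE(b)=\int_0^\infty e^{bz-z^2}\dif z$, and $\beta=0.1$ gives
\[
\begin{array}{c|cccccc}
\alpha&1&0.9&0.8&0.7&0.6&0.5\\\hline
W(\alpha)&0.052&0.042&0.032&0.022&0.012&0.002\\
\bar V(\alpha)&0.052&0.079&0.124&0.221&0.562&\infty
\end{array}
\]
The AAI's inability to bind itself matters here. Suppose it could reject the whole rule at time $0$ and remain uninsured. Eq.~(\ref{C2}) would then give $C_1(0)\le T\cE(\beta)$ for every accepted rule, so the profit rate would be at most $\bar V(1)$.

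\section{Conclusion}
We have studied the $\alpha$-maxmin Stackelberg reinsurance game when the reinsurer can commit to uncapped, claims-dependent loadings. With both ambiguity and risk aversion, the reinsurer's value becomes infinite at a finite horizon whenever trade is possible. With ambiguity alone and unbounded claims, the long-run profit of a risk-neutral reinsurer is given by Eq.~(\ref{Vbar}). With risk aversion alone, such a reinsurer gains nothing from experience rating. We have not computed the critical horizon, and we have not treated capped loadings, interest or investment.

\appendix
\section{Proof of Theorem \ref{ver}}
In the Appendices, $K$ denotes a constant that may change from line to line. In this Appendix we fix a view and omit its index on $C,G,Y,c,g,\ell,m$.

\emph{Step 1.} Take any retention and prior. The conditional second moments of $Y(T)-Y(t)$ and the rate $h(m)$ are bounded, so $G$ and $C$ are bounded. The representation of the $\mathbb{Q}^m$-martingale $Y+G$ gives a predictable $g$ with
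\[
\dif G=-\Big[s_kp+\int m(\ell+g)\,\dif\nu\Big]\dif t+\int g\,N(\dif t,\dif z).
\]
It follows that $\Var_t^m[Y(T)]=\E_t^m\int_t^T\!\int m(\ell+g)^2\dif\nu\,\dif s$. A second use of the representation gives $\dif C=-\cH(t;a_t,m_t)\dif t+\int c\,N(\dif t,\dif z)$, where
\[
\cH(t;\tilde a,\tilde m)=s_k(1+\eta_t)\int(z-\tilde a)\dif\nu+\int\tilde m\Big[\tilde\ell+c_t+\frac{\gamma_k}2(\tilde\ell+g_t)^2\Big]\dif\nu-\frac{h(\tilde m)}{b_k}
\]
and $\tilde\ell$ is the loss under $\tilde a$. The functions $c,g$ are jumps of bounded processes, so they can be taken bounded. Conversely, for bounded solutions of these two equations the compensated integrals are square-integrable $\mathbb{Q}^m$-martingales. Taking conditional expectations recovers Eq.~(\ref{CG}).

\emph{Step 2.} A deviation on $(t,t+\epsilon]$ leaves $C(t+\epsilon)$ and $G(t+\epsilon)$ unchanged as functions of the claims. Let $\delta Y$ be the outlay in this window. By the law of total variance,
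\[
C^\epsilon(t)=\E^{\tilde m}_t[\delta Y+C(t+\epsilon)]+\frac{\gamma_k}2\Var^{\tilde m}_t[\delta Y+G(t+\epsilon)]-\frac{\epsilon h(\tilde m)}{b_k}.
\]
The variable $\delta Y+G(t+\epsilon)-G(t)$ is the compensated sum of the jumps $\tilde\ell+g$, plus a term bounded by $K\epsilon$. Hence
\[
C^\epsilon(t)-C(t)=\E_t^{\tilde m}\int_t^{t+\epsilon}[\cH(s;\tilde a,\tilde m)-\cH(s;a_s,m_s)]\,\dif s+O(\epsilon^{3/2}).
\]
The integrand is bounded, and a claim occurs in the window with probability $O(\epsilon)$. Given the history up to a claim, predictable processes are deterministic functions of time until the next claim. Almost every $t$ is a Lebesgue point of the functions so obtained from $\eta_s$, from $\cH(s;a_s,m_s)$ and from $(c_s,g_s)\in L^1(e^{\kappa z^2}\nu)$. At such $t$,
\begin{equation}\label{D}
D_k(t;\tilde a,\tilde m)=\cH(t;\tilde a,\tilde m)-\cH(t;a_t,m_t)\quad\text{for all }(\tilde a,\tilde m).
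\end{equation}

\emph{Step 3.} The function $m\mapsto mq-(m\ln m-m+1)/b$ has its unique extremum at $m=e^{bq}$, with value $(e^{bq}-1)/b$. This is a maximum if $b>0$ and a minimum if $b<0$. By Assumption \ref{ass}, $e^{b_kq_k}$ is a prior whenever $\Delta$ is bounded. By Eq.~(\ref{D}), consistency is therefore equivalent to Eq.~(\ref{m}). Given consistency, the remaining condition of Definition \ref{def} reads $\int\psi(\tilde a)\dif\nu\ge\int\psi(a_t)\dif\nu$ for all $\tilde a$. This is equivalent to pointwise minimization, because the smallest minimizer is measurable in $z$. \qed

\section{Attainable States}
We use system (\ref{sys}) either with $x\in\R^8$ or, when $\gamma=0$, with $x=(C_1,C_2)\in\R^2$. In the second case, the equations for $C_1,C_2$ and the function $\psi$ do not involve $G_1,G_2$, which are recovered from Step 1 of Appendix A.

If $a$ minimizes $\psi$, then $\psi(a)\le\psi(z)$ bounds the premium term in Eq.~(\ref{F}). Hence
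\begin{equation}\label{bound}
(1+\eta)(z-a)+|F(z;\eta,a,\Delta)|\le K_\rho e^{\kappa z^2}\quad\text{if }|\Delta|\le\rho,
\end{equation}
where $K_\rho$ does not depend on $\eta$.

An \emph{offer} is a triple $(\eta,a(\cdot),\Delta(\cdot))$ with $\eta>\theta$ and $\Delta$ bounded, such that for some $\sigma>0$,
\begin{equation}\label{strict}
\psi(\tilde a)-\psi(a(z))\ge\sigma\min\{|\tilde a-a(z)|^2,1\}\quad\text{for all }z>0,\ \tilde a\in[0,z].
\end{equation}
The \emph{static offer} $(\eta,z\wedge d(\eta),0)$ satisfies this, locally uniformly in $\eta$, because $\chi'>0$ on $(0,\infty)$. All our other offers are static outside a bounded interval $A$. On $A$ they have either \emph{full cover} ($a=0$) or \emph{no cover} ($a=z$). By Eq.~(\ref{dpsi}), any bounded jumps on $A$ give an offer with no cover once $\eta$ is large enough.

A bounded solution of (\ref{sys}) is \emph{strict} if Eq.~(\ref{strict}) holds along it with a single $\sigma$.

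\begin{lemma}\label{unique}
If a premium rule has a strict solution, its equilibrium response is unique. If $x\in\R^8$, so are the consistent priors of the AAR.
\end{lemma}
\begin{proof}
We apply the following argument first to the AAI's components and then to all components. Let $(\bar x,\bar a,\bar\Delta)$ be another bounded solution, with objective $\bar\psi$. By Eq.~(\ref{dpsi}), $a$ and $\bar a$ are bounded by a constant. On that range, $|\psi'-\bar\psi'|\le K|\Delta-\bar\Delta|$. Thus
\[
K^{-1}|a-\bar a|^2\le\psi(\bar a)-\psi(a)\le(\psi-\bar\psi)(\bar a)-(\psi-\bar\psi)(a)\le K|\Delta-\bar\Delta|\,|a-\bar a| .
\]
The two values of $F$ therefore differ by at most $Ke^{\kappa z^2}|\Delta-\bar\Delta|$. Let $r(t)$ be the essential supremum of $|x-\bar x|$ over $[t,T]\times\Omega$. Then $|\Delta_t-\bar\Delta_t|\le2r(t)$ a.e. Conditional expectations in (\ref{sys}) give $r(t)\le K\int_t^Tr(s)\dif s$, so $r=0$.
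\end{proof}

A set is \emph{attainable at horizon $T$} if each of its points is the initial state of a strict solution on $[0,T]$. We require the rules and solutions to depend measurably on the point, with common bounds and a common $\sigma$.

Since $f$ does not depend on $x$, running two rules in succession adds their horizons and their initial states. In particular, $\sum_it_if^0(\eta_i)$ is attainable at horizon $\sum_it_i$. Also, if one ball of positive radius is attainable, then so are arbitrarily large balls, at longer horizons.

Let $n$ be a unit vector and $\rho\ge1$. An offer is \emph{$\rho$-inward} for $n$ if, whenever $\Delta(z)\neq0$,
\[
|\Delta(z)|\le\rho\quad\text{and}\quad n\cdot\Delta(z)\le-1/\rho .
\]
The next lemma is a quantitative continuous-time form of the argument of Fudenberg et al.\ (1994).

\begin{lemma}\label{ball}
Let $v$ be a vector and $u\ge0$. Suppose that every unit vector $n$ has a $\rho$-inward offer with $n\cdot f>n\cdot v+u$. If the closed ball $B(\xi,R)$ is attainable at horizon $T$ and $R\ge4\rho^3$, then $B(\xi+\tau v,R+\tau u)$ is attainable at horizon $T+\tau$ for every $\tau>0$.
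\end{lemma}
\begin{proof}
By compactness of the sphere, there are $\delta>0$ and a measurable assignment of finitely many offers to the unit vectors such that
\[
n\cdot(f-v)\ge u+\delta,\qquad n\cdot\Delta(z)\le-\frac1{2\rho}\ \text{ whenever }\Delta(z)\ne0 .
\]
Let $K$ bound $|f-v|$ over these offers. Choose $\epsilon>0$ with $\epsilon K\le R/4$ and $2\epsilon K^2\le\delta R$.

Start from any point of the larger ball and run the equation in (\ref{sys}) forward on $[0,\tau]$. Put $y(t)=x(t)-\xi-(\tau-t)v$. The revision dates are the multiples of $\epsilon$ and the claim times. At a revision date, write $y=rn$ with $r\ge0$ and $|n|=1$, and use the offer assigned to $n$ until the next revision date. After a time $s\le\epsilon$ we have $y=rn-s(f-v)+\Delta$, where $\Delta=0$ unless a claim has just occurred.

If $r\le R/2$, then $|y|\le R/2+\epsilon K+\rho\le R$. If $r>R/2$, the inequality $|rn+w|\le r+n\cdot w+|w|^2/(2r)$ gives
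\[
|y|\le r-s(u+\delta)+\frac{2s^2K^2}R+\Big[n\cdot\Delta+\frac{2|\Delta|^2}R\Big]\le r-su .
\]
By induction, $|y(t)|\le R+(\tau-t)u$ on $[0,\tau]$. Hence $x(\tau)\in B(\xi,R)$, and we continue with the rule that attains $x(\tau)$. The state has been computed from the claims alone, so this defines a premium rule with a strict solution.
\end{proof}

\section{Proof of Theorem \ref{main}}
Here $x\in\R^8$. We write $n=(\lambda_k,\mu_k)_{k\le4}$, where $\lambda_k$ multiplies $C_k$ and $\mu_k$ multiplies $G_k$. The linear forms
\begin{gather*}
\omega_1=\lambda_1,\qquad\omega_2=\mu_1,\qquad\omega_3=\sum_ks_k(\lambda_k+\mu_k),\qquad\omega_4=\lambda_3,\\
\omega_5=\mu_3,\qquad\omega_6=-(\lambda_2+\mu_2),\qquad\omega_7=\lambda_2,\qquad\omega_8=\lambda_4
\end{gather*}
are coordinates on $\R^8$. By Eq.~(\ref{F}),
\begin{equation}\label{nF}
n\cdot F=\omega_3(1+\eta)(z-a)+\sum_km_k\Big[\frac{\lambda_k}{b_k}+\mu_k(\ell_k+g_k)\Big]-\sum_k\frac{\lambda_k}{b_k}.
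\end{equation}
We need two lemmas. The first provides a ball from which to start, and the second provides offers that move it quickly.

\begin{lemma}\label{interior}
Arbitrarily large balls in $\R^8$ are attainable.
\end{lemma}
\begin{proof}
\emph{Step 1.} We claim that the span of the differences $f^0(\eta)-f^0(\eta')$ contains a vector $w=(w_k^C,w_k^G)_k$ with $w_1^G\ne w_1^C$ and $w_2^G,w_3^G,w_4^G\ne0$. A real vector space is not a finite union of proper subspaces. So it suffices to show that each of $f^{0,G}_1-f^{0,C}_1$, $f_2^{0,G}$, $f_3^{0,G}$ and $f_4^{0,G}$ is a nonconstant function of $d=d(\eta)>d(\theta)$.

Put $M_k(y)=e^{b_k(y+\gamma_ky^2/2)}$. The first function has a.e.\ derivative $d\,M_1(d)[\beta(1+\gamma d)-\gamma]\nu(d,\infty)$, so it is nonconstant. The other three differ from their limits as $d\to\infty$ by
\[
\int_{z>d}[(1+\eta)(z-d)+dM_2(d)-zM_2(z)]\dif\nu
\quad\text{and}\quad
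\int_{z>d}(z-d)[M_k(z-d)-1-\eta]\dif\nu,\ \ k=3,4.
\]
The functions $M_2,M_4$ are decreasing and at most one. So, when $\Pi(d)>0$, the first integral is positive and the integral with $k=4$ is negative.

Let $k=3$. If the support of $\nu$ is bounded, the integral is negative for $d$ just below its right endpoint. Otherwise $e^{\kappa_0d^2}\Pi(d)$ is positive and tends to zero. Maximizing it over half-lines gives arbitrarily large $d$ such that $\Pi(d+y)\le e^{-\kappa_0y^2}\Pi(d)$ for all $y\ge0$. For these $d$, with $\varphi(y)=yM_3(y)$,
\[
\int\varphi((z-d)^+)\dif\nu=\Pi(d)+\int_0^\infty\varphi''(y)\Pi(d+y)\dif y\le K\Pi(d),
\]
by Assumption \ref{ass}. The integral is thus negative once $1+\eta=\chi(d)>K$. This proves the claim. After changing the sign of $w$, we may assume that $w_1^G>0$, or that $w_1^G=0<w_1^C$.

\emph{Step 2.} Fix $z_0>0$ in the support of $\nu$. Take $\Delta=Lw$ and let $L\to\infty$. In Eq.~(\ref{dpsi}), the second term tends to infinity and the third to zero, uniformly for $a\le z_0+1$. We can therefore fix a bounded open interval $I$ of large values of $L$ and two loadings as follows. For $L\in I$, for $\Delta$ near $Lw$ and for $a\le z_0+1$, the first loading gives $\psi'\ge1$ and the second gives $\psi'\le-1$.

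Let $\eta$ be either loading, let $L\in I$, and let $A$ be a short interval centred at $z_0$. On $A$, let $a$ be full cover for the first loading and no cover for the second. By the definition of $w$, there are points $\xi$ and $\xi+Lw$ attained by deterministic rules at a common horizon. Consider the following rule. Charge $\eta$ for one unit of time. If a claim with size in $A$ occurs in the last $t$ units of this period, continue with the rule for $\xi+Lw$. Otherwise continue with the rule for $\xi$.

Suppose that time $s\le t$ is left in the period. After such a claim, the state is $\xi+Lw+sf^0(\eta)$. Before it, the state is smaller by $\delta(s)$, where
\[
\delta'(s)=-\int_A[F(z;\eta,a,\delta(s))-F(z;\eta,z\wedge d(\eta),0)]\nu(\dif z),\qquad\delta(0)=Lw .
\]
For small $t$ this gives a strict solution. Its initial state $\xi+Lw+f^0(\eta)-\delta(t)$ traces an attainable $C^1$ curve, with tangent $-\delta'(0)$ at $t=0$.

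\emph{Step 3.} These tangents span $\R^8$. To see this, let $n$ be orthogonal to all of them. Divide by $\nu(A)$ and shrink $A$ to $z_0$. We find that $n\cdot F(z_0;\eta,a,Lw)$ is constant in $L\in I$, both for $a=0$ and for $a=z_0$. By Eq.~(\ref{nF}), the sum $\sum_kQ_k(L)e^{P_k(L)}$ is constant, where
\[
Q_k(L)=M_k(\ell_k)\Big[\frac{\lambda_k}{b_k}+\mu_k(\ell_k+Lw_k^G)\Big],\quad
P_k(L)=b_k\Big[(w_k^C+\gamma_k\ell_kw_k^G)L+\frac{\gamma_k}2(w_k^GL)^2\Big].
\]
Exponentials of distinct polynomials vanishing at zero are linearly independent over the polynomials. No $P_k$ is zero. The coefficient of $L^2$ is negative for $k=2,4$ and nonnegative for $k=1,3$. Hence $Q_k+Q_{k+2}=0$ for $k=1,2$, and both terms vanish if $P_k\ne P_{k+2}$.

If $w_1^G=0$, then $P_1\ne P_3$. So $Q_1=Q_3=0$ for both values of $a$, which gives $\lambda_1=\mu_1=\lambda_3=\mu_3=0$. For every other pair $(k,k+2)$, both $w^G_k$ and $w^G_{k+2}$ are nonzero. The coefficients of $L$, for the two values of $a$, give
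\[
\begin{pmatrix}M_k(z_0)&1\\1&M_{k+2}(z_0)\end{pmatrix}
\begin{pmatrix}\mu_kw_k^G\\\mu_{k+2}w_{k+2}^G\end{pmatrix}=0 .
\]
The matrix is invertible because $b_k$ and $b_{k+2}$ have the same sign. Thus $\mu_k=\mu_{k+2}=0$. The same matrix then annihilates $(\lambda_k/b_k,\lambda_{k+2}/b_{k+2})$. Therefore $n=0$.

Choose eight curves with independent tangents and run their rules in succession. By the inverse function theorem, the sums of their points contain an attainable ball. Repetition gives arbitrarily large balls.
\end{proof}

\begin{lemma}\label{eight}
For every $K_0$ there are $\iota>0$ and $L_0$ with the following property. Let $L\ge L_0$, and let $n$ be a unit vector such that, for some $i$,
\[
\omega_i(n)\ge1/L,\qquad|\omega_j(n)|\le K_0L^{-7}\quad\text{for all }j<i .
\]
Then $n$ has an $L^6$-inward offer with $n\cdot f\ge e^{2\iota L}$.
\end{lemma}
\begin{proof}
Let $n'$ be obtained from $n$ by setting $\omega_j=0$ for $j<i$. Then $|n-n'|\le KL^{-7}$. Below, $\lambda_k,\mu_k,\omega_j$ refer to $n'$. Fix a compact interval $A\subset(0,\infty)$ with $\nu(A)>0$, and put $\zeta=\frac12\min A$. On $A$ we use row $i$ of the table. Jumps that are not listed are zero.
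\[
\begin{array}{c|c|l|c|l}
i&\text{cover}&\text{jumps}&k&\Theta\\\hline
1&\text{no}&c_1=-L^5,\ g_1=\pm L^3&1&\lambda_1/\beta+\mu_1(z+g_1)\\
2&\text{no}&c_1=L,\ g_1=-\zeta&1&\mu_1(z-\zeta)\\
3&\text{full}&c_1=L,\ c_j=g_j=-s_j\ (j=2,3,4)&1&\omega_3\alpha z/2\\
4&\text{no}&c_3=-L^5,\ g_3=\pm L^3&3&\lambda_3/\beta_R+\mu_3g_3\\
5&\text{full}&c_1=L_1,\ c_3=L,\ g_3=-\zeta&3&\mu_3(z-\zeta)\\
6&\text{no}&c_2=-L,\ g_2=-z-1/\beta,\ c_4=g_4=L^3&2&\omega_6/\beta\\
7&\text{no}&c_2=-L,\ g_2=-z-2/\beta&2&\lambda_2/\beta\\
8&\text{no}&c_4=-L,\ g_4=-2/\beta_R&4&\lambda_4/\beta_R
\end{array}
\]
In rows 1 and 4, the sign makes $\mu_kg_k\ge0$. In row 3 we take $1+\eta=\frac\alpha2e^{\beta L}$. In row 5 we take a fixed $\eta$ and a constant $L_1$ with $\alpha e^{\beta L_1}\ge2+\eta$. In these two rows $\psi'\ge1$ on $[0,z]$ for large $L$. In the other rows we take $\eta$ so large that $\psi'\le-1$ there. Each row is therefore an offer.

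For $i\ge6$ we have $\lambda_1=\mu_1=\lambda_3=\mu_3=0$ and $\lambda_2+\mu_2=\lambda_4+\mu_4=-\omega_6$. On $A$, the value of $n'\cdot\Delta$ is
\begin{itemize}
\item at most $-L^4+2L^3$ in rows 1 and 4;
\item $-\zeta\omega_i$ in rows 2 and 5, and $-\omega_3$ in row 3;
\item $-\omega_6L^3+O(L)$ in row 6;
\item $\omega_i(-L+O(1))$ in rows 7 and 8.
\end{itemize}
In all rows, $n'\cdot\Delta\le-1/(KL)$ and $|\Delta|\le2L^5$. Since $|(n-n')\cdot\Delta|\le KL^{-2}$, the offer is $L^6$-inward for $n$ when $L$ is large.

Let $k$ be the view listed in the row. There is $\iota>0$ such that $m_k\ge e^{3\iota L}$ on $A$ for large $L$. In rows 1 and 4 this uses $\gamma,\gamma_R>0$. For $j\ne k$, both $m_j$ and $m_j(\ell_j+g_j)$ are bounded on $A$, uniformly in $L$. By Eqs.~(\ref{F}) and (\ref{nF}), on $A$,
\[
n'\cdot F=\Theta m_k+O(1),\qquad\Theta\ge\frac1{KL},\qquad|F|\le KL^3m_k .
\]
By Eq.~(\ref{bound}), claims outside $A$ contribute $O(1)$ to $f$. Hence, for large $L$,
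\[
n\cdot f\ge\Big(\frac1{KL}-\frac K{L^4}\Big)\int_Am_k\,\dif\nu-K\ge e^{2\iota L}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(1) For a large integer $\Lambda$, put $\Lambda_8=\Lambda$ and $\Lambda_j=\Lambda_{j+1}^8$ for $j<8$. Define the vector $v_\Lambda$ by
\[
n\cdot v_\Lambda=\sum_j\Lambda_j\omega_j(n).
\]
Its $C_3$ and $C_4$ components are $\Lambda_4-\Lambda_3$ and $\Lambda_8-\Lambda_3$. Both are at most $-1$.

Let $n$ be a unit vector with $n\cdot v_\Lambda>-1$. Choose $i$ to maximize $S=\Lambda_i\omega_i(n)$. Then $\Lambda_j|\omega_j(n)|\le1+7S^+$ for all $j$. Since $\max_j|\omega_j(n)|$ is bounded away from zero on the sphere, $S\ge1$ for large $\Lambda$. With $L=\Lambda_i$ we obtain
\[
\omega_i(n)\ge1/L,\qquad|\omega_j(n)|\le8S/\Lambda_j\le K_0L^{-7}\quad(j<i),
\]
where $K_0$ is an absolute constant. Put $\rho_\Lambda=\Lambda_1^6$. By Lemma \ref{eight}, $n$ has a $\rho_\Lambda$-inward offer with $n\cdot f\ge e^{2\iota\Lambda}$. Since $|v_\Lambda|$ grows polynomially, this offer satisfies, for large $\Lambda$,
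\begin{equation}\label{speed}
n\cdot f>2e^{\iota\Lambda}\,n\cdot v_\Lambda+e^{\iota\Lambda}.
\end{equation}
If instead $n\cdot v_\Lambda\le-1$, the right-hand side is at most $-e^{\iota\Lambda}$, and a fixed static offer satisfies Eq.~(\ref{speed}). So there is $\Lambda^0$ such that, for all $\Lambda\ge\Lambda^0$, Lemma \ref{ball} applies with
\[
\rho=\rho_\Lambda,\qquad v=2e^{\iota\Lambda}v_\Lambda,\qquad u=e^{\iota\Lambda}.
\]

Let $R_\Lambda=4\rho_\Lambda^3$ and $\tau_\Lambda=(R_{\Lambda+1}-R_\Lambda)e^{-\iota\Lambda}$. By Lemma \ref{interior}, a ball of radius $R_{\Lambda^0}$ is attainable at some horizon $T_0$. Apply Lemma \ref{ball} successively for $\Lambda=\Lambda^0,\Lambda^0+1,\dots$, with durations $\tau_\Lambda$. Each application enlarges the radius from $R_\Lambda$ to $R_{\Lambda+1}$ and moves the centre by $2(R_{\Lambda+1}-R_\Lambda)v_\Lambda$. The $C_3$ and $C_4$ components of the centre therefore tend to $-\infty$. All the horizons lie below
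\[
T_1=T_0+\sum_{\Lambda\ge\Lambda^0}\tau_\Lambda,
\]
which is finite because $R_\Lambda$ is a polynomial in $\Lambda$.

Given $T\ge T_1$ and $M$, stop after sufficiently many applications and fill the remaining time with a fixed constant loading. This gives a strict solution with $C_3(0),C_4(0)\le-M$, so $J_R\ge M$. Since $(m_3-1)/\beta_R\ge q_3\ge\ell_3+c_3$, the process $Y_R+C_3$ is a $\mathbb{P}$-supermartingale. Hence $\E Y_R(T)\le C_3(0)\le-M$. Uniqueness follows from Lemma \ref{unique}.

(2) Take any bounded solution of (\ref{sys}), with $k\le4$ for $V$ and with $k\le2$ for $V_0$. Let $r(t)$ be the essential supremum of $|x|$ over $[t,T]\times\Omega$. For $t\le t'$,
\[
x(t)=\E_t\Big[x(t')+\int_t^{t'}\Big(f-\int\Delta\,\dif\nu\Big)\dif s\Big].
\]
The integrand is bounded, so $r$ is continuous. By Eq.~(\ref{bound}), there is a constant $K_1$, independent of the rule, that bounds both the integrand and $p$ whenever $|\Delta|\le2$. Thus $r(t)\le K_1(T-t)$ as long as $r(t)\le1$. If $T<1/K_1$, we get $r(0)<1$ and $p\le K_1$. Hence $V(T)$ and $V_0(T)$ are finite.

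Adding an initial period with a constant loading shows that a value which is infinite at one horizon is infinite at all longer horizons. Together with part (1), this proves part (2).
\end{proof}

\section{Proof of Theorem \ref{longrun}}
Here $x=(C_1,C_2)$, $\Delta=(c_1,c_2)$ and $f=(f_1,f_2)$. Let $Z(t)$ be the sum of the claims up to time $t$. It has all exponential moments, which justifies the martingale statements below.

\emph{Step 1: the upper bounds.} By (\ref{sys}), $e^{b_k(Y_I+C_k)}$ is a martingale. Thus $C_k(0)=b_k^{-1}\ln\E e^{b_kY_I(T)}$, and Jensen's inequality gives
\begin{equation}\label{jensen}
C_2(0)\le\E Y_I(T)\le C_1(0).
\end{equation}
Since $(1+\eta)(z-a)+(1-e^{-\beta a})/\beta\ge(1-e^{-\beta z})/\beta$, the process $\exp\{-\beta Y_I(t)+\beta t\cE(-\beta)\}$ is a supermartingale. Hence
\begin{equation}\label{C2}
C_2(0)\ge T\cE(-\beta).
\end{equation}

Part (1) is trivial for $\alpha=1/2$, so let $\alpha>1/2$. Put $C=\alpha C_1+\hat\alpha C_2$, with jump $c=\alpha c_1+\hat\alpha c_2$. We have
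\[
\beta(z+c_1)=\frac{2\alpha-1}\alpha\,\beta^*(z+c)+\frac{\hat\alpha}\alpha\,[-\beta(z+c_2)],
\]
and the two weights sum to one. By convexity of the exponential,
\[
\psi(a)\le\psi(z)=\frac{\alpha e^{\beta(z+c_1)}-\hat\alpha e^{-\beta(z+c_2)}-(2\alpha-1)}\beta\le\frac{e^{\beta^*(z+c)}-1}{\beta^*}.
\]
So $e^{\beta^*(Z+C)}$ is a submartingale, and $C(0)\le T\cE(\beta^*)$. The expected profit is $\E Y_I(T)-T\cE(0)$. Eqs.~(\ref{jensen}) and (\ref{C2}) now give part (1).

In the remaining steps, $\nu$ has unbounded support.

\emph{Step 2: large discs are attainable.} As functions of $d$, the quantities $\alpha f_1^0+\hat\alpha f_2^0$ and $f_1^0-f_2^0$ have a.e.\ derivatives $\chi'(d)\Pi(d)$ and $-2\sinh(\beta d)\Pi'(d)$. Both are positive. If all the points $f^0(\eta)$ were collinear, these derivatives would be proportional. Then $-\Pi'/\Pi$ would be bounded at infinity, which contradicts the Gaussian tail bound. Deterministic rules therefore attain a nondegenerate triangle, and hence arbitrarily large discs.

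\emph{Step 3: an offer that appeals to the optimistic view.} Let $\alpha<1$, let $A=[z_-,z_+]$ with $\nu(A)>0$, and fix
\[
0<\pi<\hat\alpha\,\frac{1-e^{-\beta z_+}}{\beta z_+}.
\]
Take constant jumps $(c_1,c_2)$ on $A$, and set $1+\eta=\pi e^{-\beta c_2}$. We need $c_2$ negative enough that $\eta>\theta$. Since $m_1$ increases with $a$, for $z\in A$ we have
\[
\psi(a)-\psi(0)\ge e^{-\beta c_2}\Big[\hat\alpha\frac{1-e^{-\beta a}}\beta-\pi a\Big]\ge e^{-\beta c_2}\Big[\hat\alpha\frac{1-e^{-\beta z_+}}{\beta z_+}-\pi\Big]a .
\]
So this is an offer with full cover on $A$. Put $\vartheta=\beta\pi\int_Az\,\dif\nu/\nu(A)$. The premium rate paid for the claims in $A$ is
\begin{equation}\label{prem}
\vartheta\,\nu(A)e^{-\beta c_2}/\beta .
\end{equation}
We have $\vartheta<\hat\alpha$. By taking $A$ short and far from the origin, we can make $\vartheta$ arbitrarily close to $\hat\alpha$.

\emph{Step 4: moving the disc.} Fix a static offer with rate $f^0$. Since $\chi(d)\le e^{\beta d}$, we have $0\le f_2^0\le f_1^0<\cE(\beta)$. Choose $t_0\in(0,1)$ so small that
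\[
v_0=\max\Big\{\frac{f_1^0}{1-t_0},\ \cE\Big(\beta\frac{1-t_0}{1+t_0}\Big)\Big\}<\cE(\beta).
\]
Let $v=(v_1,v_2)$ satisfy $v_0<v_2<v_1<\cE(\beta^*)$. We show that every direction $n=(n_1,n_2)$ has an offer that is $\rho$-inward for some $\rho$ and satisfies $n\cdot f>n\cdot v$. Up to positive multiples, the following cases cover all directions.

(a) \emph{$n_1,n_2\le0$, or $n=(-1,t)$ with $0<t\le t_0$.} Use the static offer. In the first case, $f^0<v$ componentwise. In the second, $n\cdot f^0\ge-f_1^0>-(1-t)v_2>n\cdot v$.

(b) \emph{$n=(-1,t)$ with $t_0<t\le1$, or $n=(t,1-t)$ with $1/2<t\le\alpha$.} Let $\varrho=(n_1+n_2)/(n_1-n_2)$. Use no cover on $A=(0,z_+]$, with
\[
\Delta(z)=\big((\varrho-1)z,\,-(\varrho+1)z\big)-\epsilon n .
\]
Then $n\cdot\Delta=-\epsilon|n|^2$. For $\epsilon=0$ we have $m_1=m_2=e^{\beta\varrho z}$. Let $\epsilon\downarrow0$ and then $z_+\to\infty$. By Eq.~(\ref{bound}), $n\cdot f$ approaches $(n_1+n_2)\cE(\beta\varrho)$. In the first case this is at least $-(1-t)v_2>n\cdot v$. In the second it is at least $\cE(\beta^*)>n\cdot v$.

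(c) \emph{$n=(t,1-t)$ with $t\le1/2$.} Use $\Delta=(L,-L-1)$ on $A=[z_-,z_+]$, with $1+\eta=\frac\alpha2e^{\beta L}$. By Eq.~(\ref{dpsi}), this is an offer with full cover. We have $n\cdot\Delta\le-1/2$ and
\[
n\cdot f=e^{\beta L}\int_A\Big[\frac{\alpha z}2+\frac{t-(1-t)e^\beta}\beta\Big]\dif\nu+O(1).
\]
If $z_-$ is large and $\nu(A)>0$, this tends to infinity with $L$.

(d) \emph{$n=(t,1-t)$ with $\alpha<t\le1$.} Use Step 3 with $\Delta=(-L,-L)$ and $\vartheta>1-t$. Then $n\cdot\Delta=-L$, and $n\cdot f=e^{\beta L}\nu(A)[\vartheta-(1-t)]/\beta+O(1)\to\infty$.

(e) \emph{$n_1>0>n_2$.} Use no cover and $\Delta=(-KL,-L)$ on a bounded interval of positive measure, where $Kn_1+n_2>0$. Then $n\cdot\Delta<0$. As $L\to\infty$, $f_1$ is bounded and $f_2\to-\infty$, so $n\cdot f\to\infty$.

By compactness of the circle, one $\rho$ serves all directions. Step 2 and Lemma \ref{ball}, with $u=0$, show that a point $Tv+O(1)$ is attainable at every large horizon $T$. Since $v_2$ can approach $\cE(\beta^*)$, the bound on the AAI's cost is sharp. For $\alpha=1$ and $\alpha=1/2$, Eq.~(\ref{jensen}) also gives the limit of $V_0(T)/T$.

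\emph{Step 5: an additional initial payment.} Let $1/2<\alpha<1$. Fix $\eta_0$ so large that $f_2^0(\eta_0)<v_2$, and note that $f^0_2(\eta_0)\to\cE(-\beta)$ as $\eta_0\to\infty$. Let $\xi=Tv+O(1)$ be attainable at horizon $T-1$.

We place a window of length $\tau$ before the rule for $\xi$. During the window we use the offer of Step 3. At the first claim in the window with size in $A$, the loading drops to $\eta_0$ for all the remaining time. If there is no such claim, the rule for $\xi$ follows. When time $s$ is left in the window, the jump $\delta(s)=(c_1(s),c_2(s))$ at such a claim must solve
\[
\delta'=f^0(\eta_0)-f(\eta,a,\delta\mathbf 1_A),\qquad\delta(0)=(T-1)f^0(\eta_0)-\xi,\qquad1+\eta=\pi e^{-\beta c_2}.
\]
The equation for $c_2$ is autonomous. By Eqs.~(\ref{bound}) and (\ref{prem}), it reads
\[
c_2'=(1-\vartheta)\nu(A)e^{-\beta c_2}/\beta+O(1),\qquad c_2(0)=-T[v_2-f_2^0(\eta_0)]+O(1).
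\]
Let $\tau$ be the time at which $c_2$ reaches $-\sqrt T$. Then $\tau=O(e^{-\beta\sqrt T})$. The derivative of $c_1$ is $-\nu(A)e^{\beta c_1}/\beta$ plus a bounded function of $s$, so $c_1$ stays finite on $[0,\tau]$. For large $T$, adding an initial period of length $1-\tau$ with loading $\eta_0$ gives a strict solution at horizon $T$.

With probability $1-O(\tau)$, no claim in $A$ occurs in the window. By Eq.~(\ref{prem}) and the equation for $c_2$, the AAI then pays at least
\[
\frac\vartheta{1-\vartheta}\,T[v_2-f_2^0(\eta_0)]-o(T)
\]
during the window. By Eq.~(\ref{jensen}), its expected outlay afterwards is at least $Tv_2-O(1)$. Since $Y_I\ge0$,
\[
\liminf_{T\to\infty}\frac{V_0(T)}T\ge v_2+\frac\vartheta{1-\vartheta}[v_2-f_2^0(\eta_0)]-\cE(0).
\]
Let $\eta_0\to\infty$, $\vartheta\uparrow\hat\alpha$ and $v_2\uparrow\cE(\beta^*)$. The right-hand side tends to $\bar V(\alpha)$. All the solutions constructed are strict, so the responses are unique by Lemma \ref{unique}. \qed

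\section{Proof of Proposition \ref{noamb}}
Steps 1 and 2 of Appendix A apply with $m\equiv1$. They show that $a_t(z)$ minimizes $-\eta_ta+\frac\gamma2(a+g_t(z))^2$ over $[0,z]$. Hence $z-a\le(z-\eta/\gamma)^++g^+$.

Let $\pi^*=\sup_{\eta>\theta}\eta\Pi(\eta/\gamma)$, and let $\hat m=1+\eta\mathbf 1_{\{g>0\}}$. Between claims, the expected outlay $G$ decreases at the rate
\[
\int[z+\eta(z-a)+g]\,\dif\nu\le\cE(0)+\pi^*+\int\hat m\,g\,\dif\nu .
\]
So $G(t)-(T-t)(\cE(0)+\pi^*)$ is a bounded $\mathbb{Q}^{\hat m}$-submartingale with terminal value zero. The expected profit $G(0)-T\cE(0)$ is therefore at most $T\pi^*$. A constant loading $\eta$ has the response $z\wedge(\eta/\gamma)$ and earns $T\eta\Pi(\eta/\gamma)$, which gives the reverse inequality. \qed

\begin{thebibliography}{99}
\bibitem{APS} Abreu, D., Pearce, D., Stacchetti, E., 1990. Toward a theory of discounted repeated games with imperfect monitoring. Econometrica 58, 1041--1063.
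\bibitem{BCS} Bensoussan, A., Chen, S., Sethi, S.P., 2015. The maximum principle for global solutions of stochastic Stackelberg differential games. SIAM Journal on Control and Optimization 53, 1956--1981.
\bibitem{BKM} Bj\"ork, T., Khapko, M., Murgoci, A., 2017. On time-inconsistent stochastic control in continuous time. Finance and Stochastics 21, 331--360.
\bibitem{BD} Bose, S., Daripa, A., 2009. A dynamic mechanism and surplus extraction under ambiguity. Journal of Economic Theory 144, 2084--2114.
\bibitem{CGe} Chan, F.Y., Gerber, H.U., 1985. The reinsurer's monopoly and the Bowley solution. ASTIN Bulletin 15, 141--148.
\bibitem{CS18} Chen, L., Shen, Y., 2018. On a new paradigm of optimal reinsurance: a stochastic Stackelberg differential game between an insurer and a reinsurer. ASTIN Bulletin 48, 905--960.
\bibitem{CS19} Chen, L., Shen, Y., 2019. Stochastic Stackelberg differential reinsurance games under time-inconsistent mean-variance framework. Insurance: Mathematics and Economics 88, 120--137.
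\bibitem{FL} Fudenberg, D., Levine, D.K., 1994. Efficiency and observability with long-run and short-run players. Journal of Economic Theory 62, 103--135.
\bibitem{FLM} Fudenberg, D., Levine, D.K., Maskin, E., 1994. The folk theorem with imperfect public information. Econometrica 62, 997--1039.
\bibitem{GVS} Gu, A., Viens, F.G., Shen, Y., 2020. Optimal excess-of-loss reinsurance contract with ambiguity aversion in the principal-agent model. Scandinavian Actuarial Journal 2020, 342--375.
\bibitem{GLS} Guan, G., Liang, Z., Song, Y., 2022. A Stackelberg reinsurance-investment game under $\alpha$-maxmin mean-variance criterion and stochastic volatility. arXiv:2212.14327.
\bibitem{HHHP} Hern\'andez, C., Hern\'andez-Santib\'a\~nez, N., Hubert, E., Possama\"{\i}, D., 2024. Closed-loop equilibria for Stackelberg games: a story about stochastic targets. arXiv:2406.19607.
\bibitem{HP} Hern\'andez, C., Possama\"{\i}, D., 2024. Time-inconsistent contract theory. Mathematical Finance 34, 1022--1085.
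\bibitem{J} Jacod, J., 1975. Multivariate point processes: predictable projection, Radon--Nikodym derivatives, representation of martingales. Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete 31, 235--253.
\bibitem{KJP} Kroell, E., Jaimungal, S., Pesenti, S.M., 2023. Optimal robust reinsurance with multiple insurers. arXiv:2308.11828.
\bibitem{LLX} Li, B., Li, D., Xiong, D., 2016. Alpha-robust mean-variance reinsurance-investment strategy. Journal of Economic Dynamics and Control 70, 101--123.
\bibitem{LY} Li, D., Young, V.R., 2022. Stackelberg differential game for reinsurance: mean-variance framework and random horizon. Insurance: Mathematics and Economics 102, 42--55.
\bibitem{P} Pun, C.S., 2018. Robust time-inconsistent stochastic control problems. Automatica 94, 249--257.
\bibitem{YLH} Yuan, Y., Liang, Z., Han, X., 2022. Robust reinsurance contract with asymmetric information in a stochastic Stackelberg differential game. Scandinavian Actuarial Journal 2022, 328--355.
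\end{thebibliography}
\end{document}
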